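# Exact Domain Invariance and the Environment Complexity of Nonlinear Feature Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature matching learns a representation whose distribution is the same in every training domain, with the aim of removing spurious variables. In linear Gaussian models, a few domains provably suffice. We determine what happens for nonlinear encoders. Given finitely many bounded densities on the $p$-dimensional torus, we construct a single $C^1$ diffeomorphism whose first $p-1$ coordinates are exactly uniform in every domain. It is $C^\infty$ when the densities are, and the construction can reproduce the feature laws of any randomized encoder with a smooth positive density. Hence no finite number of domains lets distribution matching identify the invariant variables or their dimension. For $K$-Lipschitz encoders and $N$ domains, we show that the minimax alignment error in total variation has exact order $\min\{1,\sqrt{\log(1+N/K^p)/K^p}\}$, for every feature dimension below $p$. It follows that $K^p\exp(\Theta(\varepsilon^2K^p))$ domains, up to constant factors, are necessary and sufficient for matching at tolerance $\varepsilon$ to guarantee approximate invariance on unseen domains.

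## 1 Introduction

Many methods for domain adaptation and domain generalization train an encoder until no discriminator can tell the domains apart (Ganin et al., 2016). The number of domains needed before this removes the spurious variables is called the environment complexity. In a linear Gaussian model, Chen et al. (2022) proved that iterative feature matching needs only logarithmically many domains in the spurious dimension, and they left nonlinear models open. Ahuja et al. (2024) identified invariant latent variables from marginal invariance under polynomial mixing. For general invertible mixing, the guarantees of Kong et al. (2022) and Li et al. (2023) rely on a variability condition that finitely many domains cannot satisfy (Appendix B). This raises two questions. Can finitely many domains suffice for nonlinear encoders? How many are needed once the encoder's capacity is bounded?

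To answer them, we compare deterministic encoders with randomized ones. A randomized encoder aligns any domains by returning noise. We show that, on finitely many domains, a deterministic invertible map can imitate it exactly if one coordinate is left unconstrained. We then find the best accuracy of such an imitation under a Lipschitz budget.

We make three contributions.

- We prove that exactly invariant differentiable representations of codimension one always exist (Theorem 1). Invertibility, a prescribed feature law and exact matching therefore do not identify invariant variables. Matching within classes does not prevent failure on the target either (Corollaries 2 and 3).
- We determine the minimax alignment error of Lipschitz encoders up to constants, for all numbers of domains and all budgets (Theorem 4). The densities need no smoothness.
- We give matching upper and lower bounds on the environment complexity of Lipschitz feature matching (Theorem 5).

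### 1.1 Organization

Sections 2 and 3 give the notation and the problem. Section 4 states the results, and Section 5 concludes. The construction and all proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

Let $\mathbb T^k=\mathbb R^k/\mathbb Z^k$, with the maximum distance $|\cdot|$. Inputs lie in $\mathbb T^p$ and features in $\mathbb T^d$, where $1\le d<p$. The uniform law on $\mathbb T^d$ is $U$. For $B\ge2$, let $\mathcal P_B$ be the set of laws on $\mathbb T^p$ with density at most $B$.

We write $f_\#P$ for the law of $f(X)$ when $X\sim P$, $\mathrm{TV}$ for total variation distance, and $W_1$ for Wasserstein distance. The class of $K$-Lipschitz maps $\mathbb T^p\to\mathbb T^d$ is $\mathcal F_K$, and $C^\alpha$ is the Hölder space. The symbols $\lesssim$ and $\asymp$ hide constant factors.

**Definition 2.1 (Coordinate encoder).** A $C^k$ coordinate encoder is a map $f:\mathbb T^p\to\mathbb T^d$ formed by the first $d$ coordinates of a $C^k$ diffeomorphism of $\mathbb T^p$.

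Such a map is the aligned block of an autoencoder with zero reconstruction error.

**Definition 2.2 (Randomized encoder).** A randomized encoder is a $C^\infty$ function $\kappa:\mathbb T^p\times\mathbb T^d\to(0,\infty)$ with $\int\kappa(x,w)\,dw=1$. Its feature law $P\kappa$ has density $\int\kappa(x,w)\,dP(x)$.

## 3 Problem Formulation

### 3.1 Representation learning

A constant feature is invariant, so matching is used together with a requirement that prevents collapse. We impose the strong requirement that the feature be uniform. The minimax alignment error is
$$
\mathcal E(N,K):=\sup_{P_1,\dots,P_N\in\mathcal P_B}\ \inf_{f\in\mathcal F_K}\ \max_{e\le N}\mathrm{TV}(f_\#P_e,U).
$$
If the input is a spurious variable and $\mathcal E(N,K)$ is small, then some purely spurious feature passes the matching test, however the $N$ domains are chosen.

### 3.2 Unseen domains

Let the content $Z$ have a fixed atomless law. Let the spurious variable $X\in\mathbb T^p$ be independent of $Z$, with a law $P\in\mathcal P_B$ that depends on the domain. Consider measurable encoders $f(z,x)\in\mathbb T^d$ that are $K$-Lipschitz in $x$, and write $f[P]$ for the law of $f(Z,X)$.

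Fix $\delta>0$. Domains $P_1,\dots,P_N\in\mathcal P_B$ are *certifying at tolerance $\varepsilon$* if every such encoder satisfies
$$
\max_{e,e'}\mathrm{TV}(f[P_e],f[P_{e'}])\le\varepsilon
\quad\Longrightarrow\quad
\sup_{P,P'\in\mathcal P_B}W_1(f[P],f[P'])\le\delta .
$$
The environment complexity $N^*(K,\varepsilon)$ is the least $N\ge1$ for which certifying domains exist.

## 4 Error Analysis

**Assumption 4.1 (Bounded densities).** Each $P_e$ has a bounded density $\rho_e$ on $\mathbb T^p$.

**Remark.** The densities may vanish or be discontinuous, so data on a cube are covered. The coordinatewise map $\pi^{-1}\arctan$ embeds $\mathbb R^p$ in $\mathbb T^p$. It carries Schwartz densities, including nondegenerate Gaussian mixtures, to $C^\infty$ densities.

### 4.1 Exact alignment

**Theorem 1.** *Let $P_1,\dots,P_N$ satisfy Assumption 4.1, let $d<p$, and let $\kappa$ be a randomized encoder. There is a $C^1$ coordinate encoder $f$ such that*
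$$
f_\#P_e=P_e\kappa\qquad(e=1,\dots,N).
$$
*If the densities are $C^\infty$, then $f$ can be taken to be a $C^\infty$ coordinate encoder.*

With $\kappa\equiv1$ and $d=p-1$, the domains agree exactly on all but one coordinate. This dimension is optimal, because an injective map cannot merge distinct laws.

**Corollary 2.** *Under Assumption 4.1, let $Y$ be any finite-valued variable jointly distributed with $X$ in each domain. For every $d<p$ and every smooth positive density $q$ on $\mathbb T^d$, there is a $C^1$ coordinate encoder such that, in every domain, $f(X)$ has density $q$ and is independent of $Y$.*

Take $X$ to be the latent vector of an invertible generative model, and $Y$ an arbitrarily fine quantization of its invariant block. Corollary 2 gives a second model with the same observed distributions. Its invariant block has any chosen dimension below $p$ and carries no information about $Y$.

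Now let $P_{e,y}$ be the class-conditional laws for balanced labels $y=\pm1$. Domain $0$ is an unlabeled target, and domains $1,\dots,N$ are labeled sources.

**Corollary 3.** *Suppose that the $P_{e,y}$ have bounded densities, and that some rule recovers $(e,y)$ from $X$ with error below $\gamma<1/2$ under each of them. Then there are $C^1$ coordinate encoders $f^+,f^-$ and laws $Q_{+1},Q_{-1}$ with the following properties.*

1. *Both encoders map $P_{e,y}$ to $Q_y$ in every source. Both map the marginal law of every domain, including the target, to $U$.*
2. *The Bayes classifier for $(Q_{+1},Q_{-1})$ has error at most $\gamma$ in every source.*
3. *Its target error is at most $\gamma$ with $f^+$ and at least $1-\gamma$ with $f^-$.*

*If the $P_{e,y}$ have bounded densities and are only assumed linearly independent, the conclusion holds for some $\gamma<1/2$.*

**Remark.** Criteria based on the observed feature laws cannot distinguish $f^+$ from $f^-$. These include marginal matching, class-conditional matching and invariance of the optimal classifier. Distinct Gaussians are linearly independent, so the corollary applies to Gaussian environments with distinct class-conditional laws.

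**Remark.** Theorem 1 would be false with real coordinates in place of angles. Suppose that $\rho_2>\rho_1$ outside a compact set $D\subset\mathbb R^p$, as for $\mathcal N(0,I)$ and $\mathcal N(0,2I)$. For any continuous open map $f:\mathbb R^p\to\mathbb R$, the nonempty open set $\{f>\max_Df\}$ has different probabilities in the two domains. When invertibility is not required, the folding $w_i\mapsto2|w_i|$ turns our uniform features into uniform features on $[0,1]^d$.

### 4.2 Non-asymptotic error bounds

Put $n:=K^p$ and
$$
\Delta(N,K):=\min\Big\{1,\sqrt{\log(1+N/n)/n}\Big\}.
$$

**Theorem 4.** *For $d<p$, $N\ge2$ and $K\ge1$,*
$$
\mathcal E(N,K)\asymp\Delta(N,K),
$$
*with constants depending only on $p,d,B$. Moreover, for every randomized encoder $\kappa$ and all $P_1,\dots,P_N\in\mathcal P_B$, some $f\in\mathcal F_K$ satisfies*
$$
\max_e\mathrm{TV}(f_\#P_e,P_e\kappa)\le C(p,d,B,\kappa)\,\Delta(N,K).
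$$

**Remark.** For $N\le K^p$, the rate is $\sqrt N/K^p$. Its exponent does not depend on the feature dimension, although total variation tests the feature law at every resolution.

**Theorem 5.** *There is $\delta_0(p)>0$ with the following property. For each $\delta\in(0,\delta_0]$, there are $c,C,\varepsilon_0>0$, depending only on $p,d,B,\delta$, such that*
$$
c\,K^p\exp(c\,\varepsilon^2K^p)\ \le\ N^*(K,\varepsilon)\ \le\ C\,K^p\exp(C\varepsilon^2K^p)
$$
*for all $K\ge1$ and $0\le\varepsilon\le\varepsilon_0$.*

**Remark.** Exact matching needs $\Theta(K^p)$ domains, and this remains true up to tolerance $K^{-p/2}$. At any fixed small tolerance, the number is $\exp(\Theta(K^p))$. The lower bound holds for every choice of domains, including random ones. The upper bound uses designed domains.

**Discussion.** Zhao et al. (2019) and Johansson et al. (2019) give particular distributions on which alignment fails. Rosenfeld et al. (2021) construct nonlinear predictors that are approximately invariant and fail on new environments. Theorem 1 holds for every finite family of bounded densities, with exact invariance and an invertible encoder. Theorems 4 and 5 quantify how far a capacity bound repairs the failure. Results that use further structure, such as independence of all latent coordinates, are unaffected.

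## 5 Conclusion

On finitely many domains, deterministic invertible encoders reproduce the feature laws of all smooth positive randomized encoders of lower dimension. Distribution matching alone therefore cannot identify invariant variables. Under a Lipschitz budget, we determined both the alignment error and the environment complexity. The results concern population distributions and do not say which solution gradient training selects. The dependence of the constants on $p$, and the case $d=p$ of Theorem 4, remain open.

# Appendix

Appendix A gives the construction, and Appendix B discusses earlier work. Appendix C outlines the argument and states three lemmas. Appendices D–H prove the main results and the lemmas. Appendix I lists the standard facts used.

## A The proposed construction

**Representing the randomized encoder.** Let $R_0(x,\cdot)$ be the Rosenblatt (1952) transform of $\kappa(x,\cdot)$. Its $i$th coordinate is the integral, from $0$ to $w_i$, of the conditional density of the $i$th variable given $w_1,\dots,w_{i-1}$. Then $R_0(x,w)-w$ is a smooth periodic $\mathbb R^d$-valued function, each $R_0(x,\cdot)$ is a diffeomorphism of $\mathbb T^d$, and $\det\partial_wR_0=\kappa$. Inverting $R_0(x,\cdot)$ at a uniform random point produces a sample from $\kappa(x,\cdot)$. We replace that random point by a function of $x$.

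**A multiscale field.** Set $\sigma=d+\frac12$, so that $d<\sigma<p$. Fix an integer $M\ge1$ and a smooth $\chi:\mathbb R^p\to[0,1]$ that equals one on $[0,1]^p$ and is supported in $(-\frac12,\frac32)^p$. For $l\ge1$, put
$$
M_l=2\lceil M2^{\sigma l/p}\rceil,\qquad m_l=M_l^p\asymp M^p2^{\sigma l}.
$$
For $v\in(\mathbb Z/M_l\mathbb Z)^p$, let $\chi_{l,v}$ be the periodization of $\chi(M_lx-v)$. Given signs $s_{l,i,j,v}=\pm1$, define $G:\mathbb T^p\to\mathbb R^d$ by
$$
G_i(x)=\sum_{l\ge1}2^{-l}\sum_{j=1}^{d+3}\sum_v s_{l,i,j,v}\,\chi_{l,v}(x).
$$
Level $l$ has $C^1$ norm $O(M2^{(\sigma/p-1)l})$. Hence $G$ is $C^1$ and $\|G\|_{C^1}\lesssim M$ for every choice of signs.

**Choosing the signs.** A *batch* consists of the signs sharing $(l,i,j,v\bmod2)$. Each level has a bounded number of batches. Within a batch, the bumps have disjoint supports $D_v$, each of volume $O(1/m_l)$.

Number the batches $t=1,2,\dots$ in order of level. Throughout, $l$ is the level of batch $t$, with $l=0$ for $t=0$. We fix the batches one at a time. Let $\nu_{t,x}$ be the law of $G(x)\bmod1$ when the first $t$ batches are fixed and all later signs are independent and fair.

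**Lemma 6.** *(a) The law $\nu_{t,x}$ has a $C^{d+1}$ density, and $\nu_{0,x}\equiv1$. Derivatives of order $k\le d+1$ satisfy*
$$
\|\partial^k\nu_{t,x}\|_1\lesssim2^{lk},\qquad\|\partial^k\nu_{t,x}\|_\infty\lesssim2^{l(d+k)}.
$$

*(b) If $s_v$ are the signs of batch $t$, then*
$$
\nu_{t,x}-\nu_{t-1,x}=\sum_vs_v\mathbf 1_{D_v}(x)\,\eta_{t,x}.
$$
*Here $\eta_{t,x}$ depends only on earlier batches, obeys the derivative bounds in (a), and satisfies $|\eta_{t,x}|\le\nu_{t-1,x}$.*

*(c) Fix all signs. Let $R$ be $C^1$, with each $R(x,\cdot)$ an orientation-preserving diffeomorphism of $\mathbb T^d$, and define $f$ by $R(x,f(x))=G(x)\bmod 1$. Then $f_\#P$ is the weak limit, as $t\to\infty$, of the densities*
$$
w\mapsto\int\det\partial_wR(x,w)\;\nu_{t,x}(R(x,w))\,dP(x).
$$

*Proof.* (a) At every level $l'>l$, select a cell $v$ with $\chi_{l',v}(x)=1$. The sum $\sum_{l'>l}\pm2^{-l'}$ is uniform on $[-2^{-l},2^{-l}]$. The selected signs therefore contribute a sum of $d+3$ independent uniform vectors on $[-2^{-l},2^{-l}]^d$, independent of all other terms. Its density is a fixed compactly supported $C^{d+1}$ density, rescaled by $2^{-l}$. Periodization and convolution with a probability measure preserve the stated bounds. For $l=0$, each of these vectors is uniform modulo one.

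(b) A point $x\in D_v$ is affected by only one sign of the batch. Let $\nu^\pm$ be the two possible values of $\nu_{t,x}$. Then $\nu_{t-1,x}=(\nu^++\nu^-)/2$, and we take $\eta_{t,x}=(\nu^+-\nu^-)/2$. Points outside all $D_v$ are unaffected.

(c) By change of variables, the displayed function is the feature density when the signs after batch $t$ are resampled. Resampling changes $G$, and hence $f$, by $O(2^{-l})$ uniformly. ∎

## B Related Work

For linear Gaussian models, Wang et al. (2022) reduced the environment complexity to a constant by using covariances. For nonlinear mixing, Kong et al. (2022) and Li et al. (2023) assume that every event of positive probability not determined by the content has different probabilities in some two domains. With finitely many atomless style distributions, the convexity theorem of Lyapunov (1940) gives a style event of probability $1/2$ in all of them, so the assumption fails. That observation produces a measurable set, but no continuous or invertible encoder.

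Dvoretzky, Wald and Wolfowitz (1951) eliminate randomization for finite action spaces. Shen et al. (2019) study which tuples of laws a single measurable map can induce. Theorem 1 is a differentiable, invertible counterpart of these results. For one regular density, uniformization is classical and underlies the non-identifiability of nonlinear ICA (Hyvärinen and Pajunen, 1999). Without a spare coordinate, even one positive continuous density may fail to be the Jacobian of a bi-Lipschitz map (Burago and Kleiner, 1998; McMullen, 1998).

Our proofs adapt several known techniques:

- Irregular fields have regular occupation densities (Geman and Horowitz, 1980). The martingale argument for Lemma 7 follows the method of Shmerkin and Suomala (2018).
- Correcting a Jacobian by solving a divergence equation follows Dacorogna and Moser (1990).
- Lemma 8 is a weighted form of Spencer's (1985) theorem. We prove it by Gluskin's partial coloring method, in the form given by Giannopoulos (1997).
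- Lemma 9 is a version of a random polytope estimate of Litvak et al. (2005). The use of VC theory for such estimates appears in Guédon et al. (2022).

## C Proof sketch

For Theorem 1, we add $G$ to the rapidly winding linear map
$$
A_Lx:=(Lx_i-x_{i+1})_{i\le d},\qquad L\ge2\text{ an integer}.
$$
The linear map makes the feature laws nearly correct, and $G$ makes their densities Hölder continuous. A fixed point argument then removes the remaining error. It needs the following estimate, which is uniform over a finite-dimensional parameter.

**Lemma 7.** *Let $M=1$, $\alpha=1/(10d+12)$ and $\Omega=\mathbb T^d\times[-1,1]^k$. Consider a map $r:\mathbb T^p\times\Omega\to\mathbb T^d$ and finitely many bounded functions $g:\mathbb T^p\times\Omega\to\mathbb R$. Suppose that all are measurable, and Lipschitz in $\zeta\in\Omega$ uniformly in $x$. For each $L$, the signs can be chosen so that every*
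$$
I_t^g(\zeta):=\int g(x,\zeta)\,\nu_{t,x}\big(r(x,\zeta)-A_Lx\big)\,dx
$$
*converges uniformly to a function $I^g$ as $t\to\infty$, and*
$$
\Big\|I^g-\int g(x,\cdot)\,dx\Big\|_{C^\alpha(\Omega)}\longrightarrow0\quad\text{as }L\to\infty.
$$

For the upper bound in Theorem 4, we choose each batch to balance the Fourier coefficients of all $N$ feature laws. Let
$$
S(y,m):=\sqrt{m\log(1+y/m)}.
$$
This function increases in each argument, and $S(ay,am)=\sqrt a\,S(y,m)$.

**Lemma 8.** *Let $u_j\in[-1,1]^m$ be countably many vectors, and let $y_j\ge1$ satisfy $\sum_j1/y_j\le1$. There is $s\in\{\pm1\}^m$ with $|\langle s,u_j\rangle|\le C\,S(y_j,m)$ for all $j$, where $C$ is absolute.*

The opposite bounds use domains that test the encoder against sign patterns on a grid.

**Lemma 9.** *There is an absolute constant $C_0$ with the following property. For all integers $1\le k\le m$, there is a set $\mathcal A\subset\{\pm1\}^m$ with $|\mathcal A|\le me^{C_0k}$ such that*
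$$
\max_{a\in\mathcal A}\langle a,g\rangle\ge\frac{\tau^2}{12}\sqrt{mk}
$$
*whenever $0<\tau\le1$, $g\in[-1,1]^m$ and $\|g\|_1\ge\tau m$.*

## D Proof of Theorem 1

Both $f_\#P$ and $P\kappa$ are linear in $P$, so we may assume that the $P_e$ are linearly independent. Smooth functions separate measures. Hence there are smooth $\phi_1,\dots,\phi_N$ with $\int\phi_a\,dP_e=\mathbf 1\{a=e\}$. Let $q_e$ be the density of $P_e\kappa$. Constants in this proof may depend on the domains and on $\kappa$, but not on $L$ or on the radius $b$ below.

**Step 1: a family of corrections.** With $\alpha$ from Lemma 7, let
$$
\mathcal K=\Big\{\theta\in C^\alpha(\mathbb T^d;\mathbb R^N):\ \int\theta=0,\ \|\theta\|_{C^\alpha}\le b\Big\}.
$$
For $\theta\in\mathcal K$, let $\Theta_e$ be the gradient field on $\mathbb T^d$ with $\operatorname{div}\Theta_e=\theta_e$. By (F1) in Appendix I, $\|\Theta\|_{C^{1,\alpha}}\lesssim b$. Define
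$$
V(x,w)=\frac{\sum_a\phi_a(x)\Theta_a(w)}{\kappa(x,w)},\qquad R_\theta(x,w)=R_0\big(x,w+V(x,w)\big).
$$
For small $b$, we have $|\Theta|\le1$ and $\|\partial_wV\|\le1/2$. Each $R_\theta(x,\cdot)$ is then an orientation-preserving $C^1$ diffeomorphism.

There are smooth functions $r$ and $J$, independent of $\theta$, such that
$$
R_\theta(x,w)=r(x,w,\Theta(w)),\qquad\det\partial_wR_\theta(x,w)=J(x,w,\Theta(w),D\Theta(w)).
$$
Moreover, $J(x,w,y,Y)=\sum_\lambda J_\lambda(x,w,y)Y^\lambda$ is a polynomial in $Y$.

The determinant equals $\kappa(x,w+V)\det(I+\partial_wV)$. Its expansion to first order in $(\Theta,D\Theta)$ is
$$
\kappa+\operatorname{div}_w(\kappa V)=\kappa+\sum_a\phi_a\operatorname{div}\Theta_a.
$$
Therefore
$$
\int J(x,w,y,Y)\,dP_e(x)=q_e(w)+\operatorname{tr}Y_e+H_e(w,y,Y),\tag{1}
$$
where $H_e$ is smooth and vanishes, together with its first derivatives, at $(y,Y)=0$.

**Step 2: the feature densities.** Apply Lemma 7 with $\zeta=(w,y)$, the map $r$, and the functions $g=\rho_eJ_\lambda$. The resulting field $G$ depends on $L$ but not on $\theta$. Define a $C^1$ map $f_\theta$ by
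$$
R_\theta(x,f_\theta(x))=A_Lx+G(x)\pmod 1.\tag{2}
$$
Apply Lemma 6(c) to $R_\theta(x,w)-A_Lx$. Since the convergence in Lemma 7 is uniform, $(f_\theta)_\#P_e$ has density
$$
q_e^\theta(w)=\sum_\lambda I^{\rho_eJ_\lambda}(w,\Theta(w))\,D\Theta(w)^\lambda .
$$
By (1),
$$
q_e^\theta=q_e+\theta_e+H_e(\cdot,\Theta,D\Theta)+E_e(\cdot,\Theta,D\Theta).\tag{3}
$$
Here $E_e$ is a polynomial in $Y$ whose coefficients tend to zero in $C^\alpha(\Omega)$ as $L\to\infty$.

**Step 3: the fixed point.** Put
$$
\mathcal T\theta:=\theta+q-q^\theta=-(H+E)(\cdot,\Theta,D\Theta).
$$
This has mean zero because $q_e$ and $q_e^\theta$ are probability densities.

Taylor's formula writes $H_e$ as a quadratic form in $(y,Y)$ with smooth coefficients. Since $C^\alpha$ is a Banach algebra, the $H$ term has norm at most $Cb^2$. The map $w\mapsto(w,\Theta(w))$ is Lipschitz and $D\Theta$ is bounded in $C^\alpha$. So the $E$ term has norm $o(1)$ as $L\to\infty$, uniformly on $\mathcal K$. Choosing first $b$ small and then $L$ large gives $\|\mathcal T\theta\|_{C^\alpha}\le b/2$.

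The set $\mathcal K$ is convex and compact in the uniform norm. Uniform convergence within $\mathcal K$ implies convergence in $C^{\alpha/2}$, and hence convergence of $\Theta$ in $C^1$ by (F1). Thus $\mathcal T$ is continuous. By (F2) it has a fixed point $\theta$, and $f=f_\theta$ satisfies $f_\#P_e=P_e\kappa$.

**Step 4: completion to a diffeomorphism.** Differentiating (2) gives
$$
\partial_wR_\theta\,Df=A_L+DG-\partial_xR_\theta.
$$
The last two terms are bounded independently of $L$. The first $d$ columns of $A_L$ form a matrix $A'$ with $\|A'^{-1}\|\le1/(L-1)$. Hence the first $d$ columns of $Df$ form an invertible matrix for large $L$.

Both $G$ and $R_\theta(x,w)-w$ are periodic, so $f(x)=A_Lx+h(x)$ for a $C^1$ map $h:\mathbb T^p\to\mathbb R^d$. Set
$$
\Psi(x)=x+(A'^{-1}h(x),0).
$$
Then $A_L\Psi=f$. The matrix $D\Psi$ is block triangular, with diagonal blocks $A'^{-1}\partial_{(x_1,\dots,x_d)}f$ and the identity. So $\Psi$ is a local diffeomorphism of $\mathbb T^p$, and therefore a covering map. It is homotopic to the identity, so it has one sheet.

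Finally, $\Lambda x=(A_Lx,x_1,x_{d+2},\dots,x_p)$ is an automorphism of $\mathbb T^p$, because $x_{i+1}=Lx_i-(A_Lx)_i$ gives an integer inverse. The diffeomorphism $\Lambda\circ\Psi$ has $f$ as its first $d$ coordinates.

**Step 5: smooth densities.** In this case, take $G=0$ and define
$$
I^g(\zeta)=\sum_{\xi\in\mathbb Z^d}\int g(x,\zeta)\,e^{2\pi\mathrm i\,\xi\cdot(r(x,\zeta)-A_Lx)}\,dx .
$$
We have $|A_L^\top\xi|\ge(L-1)|\xi|$. For large $L$ and $\xi\ne0$, the $x$-gradient of the phase therefore has size comparable to $L|\xi|$, and its further derivatives are $O(|\xi|)$. Integrating by parts $j$ times bounds each $\zeta$-derivative of order $k$ of the $\xi$ term by $C_{j,k}|\xi|^k(L|\xi|)^{-j}$. Thus $I^g$ is smooth, and $I^g-\int g\,dx\to0$ in every $C^k$.

Formula (3) still holds. To see this, add independent Gaussian noise to the right side of (2), change variables as in Lemma 6(c), and let the variance tend to zero in the absolutely convergent Fourier series.

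Now $H+E$ is smooth. By (F3), $\mathcal T$ is smooth on the mean-zero subspace of $C^\alpha$ near $\mathcal K$. Its derivative on $\mathcal K$ has norm at most $Cb+o(1)$, which we make at most $1/2$.

For $z\in\mathbb R^d$, let $\mathcal T_z$ be obtained by replacing the explicit argument $w$ of $H+E$ by $w+z$. This contraction is jointly smooth in $(z,\theta)$. Its unique fixed point is $\theta(\cdot+z)$, which is interior to $\mathcal K$. By the implicit function theorem, $z\mapsto\theta(\cdot+z)$ is smooth into $C^\alpha$. Evaluating at $0$ shows that $\theta$ is $C^\infty$. Hence so are $\Theta$, $f$ and $\Psi$. ∎

## E Proofs of Corollaries 2 and 3

For Corollary 2, apply Theorem 1 with $\kappa(x,w)=q(w)$ to the conditional laws of $X$ given $Y=y$, over all domains and all values $y$ of positive probability. These laws have bounded densities.

For Corollary 3, index the pairs $(e,y)$ by $a$. Mollifying the decision regions gives a smooth partition of unity $(\phi_a)$ with $\int\phi_a\,dP_a>1-\gamma$. The stochastic matrix $\Gamma_{aa'}=\int\phi_{a'}\,dP_a$ satisfies $\|I-\Gamma\|_\infty<2\gamma$. We can therefore choose $\lambda$ with
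$$
1-2\gamma<\lambda<1/\|\Gamma^{-1}\|_\infty.
$$
For any sign vector $s$, the function $h=\lambda\sum_a(\Gamma^{-1}s)_a\phi_a$ satisfies $|h|<1$ and $\int h\,dP_a=\lambda s_a$.

Choose a smooth $\psi:\mathbb T^d\to[-1,1]$ with mean zero and $\lambda\int|\psi|\ge1-2\gamma$. Theorem 1 with $\kappa=1+h\psi$ gives feature densities $1+\lambda s_a\psi$. Take $s_{e,y}=y$ in the sources, and $s_{0,y}=\pm y$ for $f^\pm$. All marginal feature laws are then uniform. The Bayes rule $\operatorname{sign}\psi$ has source error $\frac12(1-\lambda\int|\psi|)\le\gamma$. Swapping the two class laws replaces this error by its complement.

Under linear independence alone, use $h=\lambda\sum_as_a\phi_a$ with a smooth dual basis $(\phi_a)$ and a small $\lambda>0$. ∎

## F Proof of Theorem 4

**Upper bound.** Define $f$ by $R_0(x,f(x))=G(x)\bmod1$. It is $C_1M$-Lipschitz for a constant $C_1$. If $K<C_1$, then $\Delta(N,K)\gtrsim1$ and there is nothing to prove. Otherwise take $M=\lfloor K/C_1\rfloor$, so that $M^p\asymp n$.

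Let
$$
q_{e,t}(w)=\int\kappa(x,w)\,\nu_{t,x}(R_0(x,w))\,dP_e(x).
$$
Then $q_{e,0}$ is the density of $P_e\kappa$. By Lemma 6(b),
$$
q_{e,t}-q_{e,t-1}=\sum_vs_vh_{e,v},\qquad h_{e,v}(w)=\int_{D_v}\kappa(x,w)\,\eta_{t,x}(R_0(x,w))\,dP_e(x).
$$
We have $P_e(D_v)\lesssim1/m_l$. The chain rule and change of variables give $\|\partial^kh_{e,v}\|_1\lesssim2^{lk}/m_l$ for $k\le d+1$. With $\omega_\xi=1+2^{-l}|\xi|$, the Fourier coefficients therefore satisfy
$$
|\hat h_{e,v}(\xi)|\lesssim m_l^{-1}\omega_\xi^{-d-1}.
$$

Normalize by this bound and apply Lemma 8 to the real and imaginary parts of the vectors $(\hat h_{e,v}(\xi))_v$. Use the weights $y_{e,\xi}=C_2N(1+|\xi|)^\sigma$. Since $\sigma>d$, their reciprocals sum to at most one for a suitable $C_2$.

Both $y_{e,\xi}/N$ and $m_l/n$ are $O(2^{\sigma l}\omega_\xi^\sigma)$. Monotonicity and homogeneity of $S$ give
$$
S(y_{e,\xi},m_l)\lesssim2^{\sigma l/2}\omega_\xi^{\sigma/2}S(N,n).
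$$
Thus batch $t$ can be chosen so that, for all $e$ and $\xi$,
$$
|\hat q_{e,t}(\xi)-\hat q_{e,t-1}(\xi)|\lesssim\frac{S(N,n)}n\,2^{-\sigma l/2}\,\omega_\xi^{\sigma/2-d-1}.
$$
Since $\sum_\xi\omega_\xi^{-d-3/2}\lesssim2^{ld}$, Parseval's identity yields
$$
\|q_{e,t}-q_{e,t-1}\|_2\lesssim2^{-l/4}\,S(N,n)/n.
$$
These bounds are summable in $t$. By Lemma 6(c), the $L^2$ limit of $q_{e,t}$ is the density of $f_\#P_e$. Hence $\mathrm{TV}(f_\#P_e,P_e\kappa)\lesssim S(N,n)/n$. Together with $\mathrm{TV}\le1$, this proves the bound. The choice $\kappa\equiv1$ bounds $\mathcal E(N,K)$.

**Test domains.** Partition $\mathbb T^p$ into $m$ equal cubes, and let $m_0\le m$. Regard $a\in\{\pm1\}^{m_0}$ as a function equal to $a_i$ on cube $i\le m_0$ and zero elsewhere. Let $P_a\in\mathcal P_2$ have density $1+\frac12(a-\int a)$, and let $P_0$ be uniform. If $g$ has mean zero and cube averages $g_i$, then
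$$
\int g\,dP_a-\int g\,dP_0=\frac1{2m}\sum_{i\le m_0}a_ig_i.\tag{4}
$$

**Lower bound.** Take $m=\lceil20\pi K\rceil^p$. Use the domains $P_0$ and $P_a$, $a\in\mathcal A$, where $\mathcal A$ is given by Lemma 9 with parameters $(m_0,k)$. Let $f\in\mathcal F_K$. We may assume that $\mathrm{TV}(f_\#P_0,U)\le1/20$, since otherwise the bound already holds.

The functions $\cos2\pi f_1$ and $\sin2\pi f_1$ then have means of modulus at most $1/10$. Each varies by at most $1/10$ on a cube, and at every point one of them has modulus at least $0.7$. So on every cube, one of the two centered functions has an average of modulus at least $1/2$.

Let $g$ be one half of a centered function for which this happens on at least $m_0/2$ of the first $m_0$ cubes. Then $g$ is a function of $f$ with oscillation at most one, and $\sum_{i\le m_0}|g_i|\ge m_0/8$. Lemma 9, equation (4) and the triangle inequality give
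$$
\max_{P\in\{P_0\}\cup\{P_a:a\in\mathcal A\}}\mathrm{TV}(f_\#P,U)\gtrsim\sqrt{m_0k}/m.
$$
It remains to choose the parameters.

- If $N-1<e^{C_0}$, take $m_0=k=1$. The single pattern $a=1$ suffices, by (4).
- If $e^{C_0}\le N-1<me^{C_0}$, take $k=1$ and $m_0=\lfloor(N-1)e^{-C_0}\rfloor$.
- Otherwise take $m_0=m$ and $k=\min\{m,\lfloor C_0^{-1}\log((N-1)/m)\rfloor\}$.

Each case uses at most $N$ domains and gives $\sqrt{m_0k}/m\gtrsim\Delta(N,K)$. ∎

## G Proof of Theorem 5

**Upper bound.** Put $\tau=\delta/(2B)$, $m=\lceil K/\tau\rceil^p$ and $k=\lfloor(24\varepsilon/\tau^2)^2m\rfloor+1$. Then $k\le m$ whenever $\varepsilon<\tau^2/24$. Use the test domains of Appendix F with $m_0=m$. Their number is at most $1+me^{C_0k}\le Cn\,e^{C\varepsilon^2n}$.

Suppose that $W_1(f[P],f[P'])>\delta$ for some $P,P'\in\mathcal P_B$. By Kantorovich duality, some $1$-Lipschitz $\varphi:\mathbb T^d\to[0,1/2]$ has means differing by more than $\delta$ under these two laws. Let $g$ be the function $x\mapsto\mathbb E\varphi(f(Z,x))$ minus its Lebesgue mean. Then $B\|g\|_1>\delta$, and $g$ varies by at most $\tau$ on each cube. Hence $\sum_i|g_i|\ge\tau m$. By Lemma 9 and (4), some $a\in\mathcal A$ satisfies
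$$
\mathrm{TV}(f[P_a],f[P_0])\ge\frac{\tau^2}{24}\sqrt{k/m}>\varepsilon.
$$
The test domains are therefore certifying.

**Exponential lower bound.** Given any $N$ domains, add the uniform domain $P_0$. If $C\Delta(N+1,K)\le\varepsilon/2$, Theorem 4 gives an encoder $f(x)$, ignoring the content, whose feature laws are all within $\varepsilon/2$ of $U$.

Let $\varphi(w)=|w_1|$, and let $\mu$ be a median of $\varphi\circ f$. Split $\mathbb T^p$ into two sets of volume $1/2$, on which $\varphi\circ f\ge\mu$ and $\varphi\circ f\le\mu$ respectively. Let $P,P'\in\mathcal P_2$ be uniform on them. Under $U$, the variable $\varphi$ is uniform on $[0,1/2]$, so
$$
W_1(f[P],f[P'])\ge2\int|\varphi\circ f-\mu|\ge\frac14-\frac\varepsilon2.
$$
This exceeds $\delta$ when $\delta\le1/5$ and $\varepsilon<1/10$. Certifying domains must therefore satisfy $C\Delta(N+1,K)>\varepsilon/2$, which gives
$$
N^*\ge n\,(e^{c\varepsilon^2n}-1).\tag{5}
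$$

**Polynomial lower bound.** Fix a nonzero smooth bump with values in $[0,1]$, supported inside the unit cube. Place a rescaled copy $b_i$ in each of $m=M^p$ grid cubes. Suppose that $N+1\le m/2$, and consider the polytope
$$
\Big\{a\in[-1,1]^m:\ \int\sum_ia_ib_i\,dP_e=0\ \text{ for }e=0,\dots,N\Big\}.
$$
It contains $0$, and any vertex has at least $m/2$ coordinates equal to $\pm1$. At a vertex, $h=\sum_ia_ib_i$ satisfies $|h|\le1$ and $\int h^2\ge c_1(p)>0$.

Since $Z$ is atomless, some function $u(Z)$ is uniform on $\mathbb T$. Let $f_1(z,x)$ be the solution $w$ of
$$
w+\frac{h(x)}{4\pi}\sin2\pi w=u(z),
$$
and set the other coordinates of $f$ to zero. This encoder is $C_3M$-Lipschitz in $x$. Under $P$, its first coordinate has density $1+\frac12(\int h\,dP)\cos2\pi w$.

Thus $f[P_e]$ is the same for all $e=0,\dots,N$. For the domain $P$ with density $1+h$, testing against $\cos(2\pi w_1)/(2\pi)$ gives $W_1(f[P],f[P_0])\ge c_1/(8\pi)$.

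Take $\delta_0<\min\{1/5,c_1/(8\pi)\}$ and $M=\lfloor K/C_3\rfloor$. We obtain $N^*\gtrsim n$ for large $K$. For bounded $K$, this follows from $N^*\ge1$. Combining it with (5) proves the theorem. ∎

## H Proofs of Lemmas 7–9

**Proof of Lemma 7.** Add $g\equiv1$ to the family, and put $T_t=1+\sup I_t^1$. Constants below do not depend on $L$. By Lemma 6(a), $I_t^g$ is $O(2^{l(d+1)})$-Lipschitz for every choice of signs. By Lemma 6(b), $I_t^g-I_{t-1}^g=\sum_vs_v\beta_v(\zeta)$, where the $\beta_v$ depend only on earlier batches and satisfy
$$
\max_v|\beta_v|\lesssim2^{ld}/m_l\lesssim2^{-l/2},\qquad\sum_v|\beta_v|\lesssim T_{t-1}.
$$
The second bound uses $|\eta_{t,x}|\le\nu_{t-1,x}$. Hence $\sum_v\beta_v^2\lesssim2^{-l/2}T_{t-1}$.

Take a net of $\Omega$ with mesh $2^{-l(d+2)}$ and $e^{O(l)}$ points. Hoeffding's inequality, a union bound and the Lipschitz estimate give signs such that, for every $g$,
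$$
\|I_t^g-I_{t-1}^g\|_\infty\lesssim\sqrt{l\,2^{-l/2}T_{t-1}}+2^{-l}\lesssim2^{-l/5}T_{t-1}.
$$
In particular $T_t\le(1+C2^{-l/5})T_{t-1}$, so $T_t$ is bounded. The limits $I^g$ exist, and
$$
\|I^g-I_t^g\|_\infty\lesssim2^{-l/5}.\tag{6}
$$
Thus $|I^g(\zeta)-I^g(\zeta')|\lesssim2^{-l/5}+2^{l(d+1)}|\zeta-\zeta'|$ for every $l$. Optimizing over $l$ bounds $I^g$ in $C^{2\alpha}$, where $2\alpha=1/(5d+6)$, uniformly in $L$.

Now fix $t$, $\zeta$ and the signs of the first $t$ batches. Expand $\nu_{t,x}$ in its Fourier series, whose coefficients are at most $C_t(1+|\xi|)^{-d-1}$. The term $\xi=0$ contributes $\int g(x,\zeta)\,dx$ to $I_t^g(\zeta)$. Every other term is the Fourier coefficient, at frequency $A_L^\top\xi$, of a bounded function of $x$ that does not depend on $L$. Since $|A_L^\top\xi|\ge L-1$, the Riemann–Lebesgue lemma and dominated convergence give $I_t^g(\zeta)\to\int g(x,\zeta)\,dx$.

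This convergence is uniform in $\zeta$ by the Lipschitz bound. It is also uniform over the finitely many sign patterns of the first $t$ batches. With (6), we obtain $\|I^g-\int g\,dx\|_\infty\to0$. Interpolation with the $C^{2\alpha}$ bound gives convergence in $C^\alpha$. ∎

**Proof of Lemma 8.** For a standard normal variable $\xi$, define $\lambda(y)$ by $\mathbb P(|\xi|\le\lambda(y))=e^{-1/(100y)}$. Then $\lambda(y)\lesssim y$ for $y\le1$, and $\lambda(y)\lesssim\sqrt{\log(1+y)}$ for $y\ge1$.

Suppose that $k$ coordinates are still unsigned, and restrict all vectors to them. Let
$$
D=\{x\in\mathbb R^k:\ |\langle x,u_j\rangle|\le\sqrt k\,\lambda(y_j/k)\ \text{ for all }j\}.
$$
By (F4), its standard Gaussian measure satisfies $\gamma_k(D)\ge e^{-k/100}$. Symmetry of $D$ gives $\gamma_k(D+z)\ge e^{-\|z\|_2^2/2}\gamma_k(D)$. Therefore
$$
\sum_{s\in\{\pm1\}^k}\gamma_k(D+s/4)\ge2^ke^{-k/32-k/100}>2^ke^{-k/8}.
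$$
Some point lies in more than $2^ke^{-k/8}$ of these translates. By Hoeffding's inequality, a Hamming ball of radius $k/4$ has at most that many elements. So two of the corresponding sign vectors $s,s'$ differ in more than $k/4$ places. The vector $(s-s')/2\in\{-1,0,1\}^k$ lies in $4D$. Fix its nonzero entries as signs, and repeat with the other coordinates.

Each dyadic interval contains at most three of the successive values of $k$. Rounds with $k>y_j$ occur only if $m>y_j$. Their contribution to $|\langle s,u_j\rangle|$ is at most
$$
C\sum y_j/\sqrt k\lesssim\sqrt{y_j}\lesssim S(y_j,m).
$$
The other rounds have $k\le k_0:=\min\{y_j,m\}$ and contribute at most $C\sum\sqrt{k\log(1+y_j/k)}$. Since $\log(1+y_j/k)\le\log(1+y_j/k_0)+\log(k_0/k)$, this sum is $O(S(y_j,k_0))$, and hence $O(S(y_j,m))$. ∎

**Proof of Lemma 9.** Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By (F5), some $\mathcal A\subset\{\pm1\}^m$ of size at most $me^{C_0k}$ meets every halfspace that contains a fraction at least $(3/32)^k$ of the sign vectors.

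Given $g$, let $m'\ge\tau m/2$ be the number of entries of modulus at least $\tau/2$. Put $k'=\min\{k,m'\}\ge\tau k/2$. Split the coordinates into $k'$ blocks, each containing at least $m'/(2k')$ of these entries.

For uniform random signs $a$, each block sum of $a_ig_i$ is symmetric and has variance $v\ge\tau^2m'/(8k')$. Its fourth moment is at most $3v^2$. By the Paley–Zygmund inequality, it is at least $\sqrt v/2$ with probability at least $3/32$. The blocks are independent, so with probability at least $(3/32)^k$,
$$
\langle a,g\rangle\ge\frac{\tau}{2\sqrt8}\sqrt{m'k'}\ge\frac{\tau^2}{12}\sqrt{mk}.
$$
The set $\mathcal A$ meets this halfspace. ∎

## I Auxiliary Results

**(F1) Schauder estimate** (Gilbarg and Trudinger, 2001). Let $0<\alpha<1$, and let $\theta\in C^\alpha(\mathbb T^d)$ have mean zero. The unique mean-zero solution of $\operatorname{div}\nabla u=\theta$ satisfies $\|u\|_{C^{2,\alpha}}\le C(d,\alpha)\|\theta\|_{C^\alpha}$.

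**(F2) Schauder fixed point theorem** (Gilbarg and Trudinger, 2001). A continuous map from a nonempty compact convex subset of a Banach space into itself has a fixed point.

**(F3) Composition.** If $F$ is $C^\infty$, then $(z,u)\mapsto F(\cdot+z,u(\cdot))$ is a $C^\infty$ map from $\mathbb R^d\times C^\alpha$ to $C^\alpha$. Its derivative in $u$ is multiplication by $\partial_uF(\cdot+z,u(\cdot))$. This follows from Taylor's formula and the algebra property of $C^\alpha$.

**(F4) Šidák's inequality** (Šidák, 1967). The standard Gaussian measure of an intersection of symmetric slabs $\{|\langle x,u_j\rangle|\le c_j\}$ is at least the product of their measures. The countable case follows from the finite case by continuity of measure.

**(F5) Net theorem** (Blumer et al., 1989). Consider a probability measure on a finite set, a family of subsets of VC dimension at most $v\ge1$, and $0<\eta\le1/2$. Some set of at most $Cv\eta^{-1}\log(1/\eta)$ points meets every member of the family that has measure at least $\eta$. The constant $C$ is absolute.
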